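# A Counting Proof of the Variance Bound for Quantized Compressive Sampling of Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Compressive Sampling (QCS) compresses a gradient in $\mathbb R^n$ by applying a dithered quantizer to $k$ randomized Hadamard measurements. The main theorem of Abdi and Fekri (2020) states that the reconstruction is unbiased and bounds its variance. We give a short, self-contained proof that uses no moment generating function, tail bound or optimization over a parameter. Its core is a count of pairings and the inequality $2^t\le 2t$ on $[1,2]$. For every $k\ge2$ the proof gives a smaller constant than the original, and for $k=2$ this constant is optimal. For $k=1$ we compute the variance exactly. In that case the published value holds if the decoder does not subtract the dither, and it is false if the decoder does.

## 1 Introduction

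Workers in distributed training often exchange compressed stochastic gradients. A convergence analysis typically needs two facts about the compressor: it is unbiased, and its variance is at most a known multiple of the squared norm of the input. Theorem 2 of (Abdi and Fekri 2020) supplies both for QCS. The earlier work relevant to its proof falls into two groups.

**Dithering and random transforms-** The error of a subtractively dithered quantizer is uniform whatever the input (Schuchman 1964; Gray and Stockham 1993). Random signs followed by a Hadamard transform make the largest coordinate of a vector small (Ailon and Chazelle 2009), and Suresh et al. (2017) used this for distributed quantization. Other dithered Hadamard quantizers have been analyzed recently, with one shared dither (Feng et al. 2026) or with pairwise independent dithers (Lin, Mirrokni, and Woodruff 2026).

**Maxima of Rademacher sums-** The hard step for QCS is to bound the expected largest square among $k$ sums with random signs. The shortest earlier argument we know is that of Dümbgen et al. (2010), which uses exponential moments. The closest to ours is the classical method of even moments, which goes back to Khintchine (1923) and was given an elementary matrix form by Tropp (2015).

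**Our Contribution** We derive the QCS theorem from one identity and one inequality, both proved here from first principles. The identity is a standard second-moment computation. The inequality uses the moment method, which is not ours. Our simplification is in how that method is finished: the arithmetic–geometric mean (AM–GM) inequality, applied at the moment of order $2\lfloor\log_2k\rfloor$, improves on the required constant for all $k\ge2$ at once. We also correct the statement for $k=1$.

### Notations

Vectors and matrices are bold. We write $\lfloor y\rceil$ for the integer nearest to $y$, applied entrywise to vectors, and $\log$ for the natural logarithm. The integers $1\le k\le n$ and $Q\ge1$ are the number of measurements, the dimension and the quantizer range. The gradient $\boldsymbol g\in\mathbb R^n$ is fixed. A random gradient independent of the compressor is handled by conditioning on it.

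## 2 Problem Statement and Motivation

Let $\boldsymbol H\in\{\pm1\}^{k\times n}$ satisfy $\boldsymbol H\boldsymbol H^{\mathsf T}=n\boldsymbol I$, as any $k$ rows of a Hadamard matrix do. Let $\boldsymbol r$ consist of $n$ independent uniform signs. Let the dither $\boldsymbol u\in\mathbb R^k$ be independent of $\boldsymbol r$, with each entry uniform on $(-1/2,1/2)$. The QCS encoder computes

$$
\boldsymbol T=\tfrac1{\sqrt k}\boldsymbol H\operatorname{diag}(\boldsymbol r),\qquad
\boldsymbol v=\boldsymbol T\boldsymbol g,\qquad
\varsigma=\|\boldsymbol v\|_\infty/Q,\qquad
\boldsymbol q=\lfloor\boldsymbol v/\varsigma+\boldsymbol u\rceil, \tag{1}
$$

where $\boldsymbol v/\varsigma$ is read as $\boldsymbol 0$ if $\boldsymbol v=\boldsymbol 0$. The decoder computes

$$
\widehat{\boldsymbol v}=\varsigma(\boldsymbol q-\boldsymbol u),\qquad
\widehat{\boldsymbol g}=\boldsymbol T^{\mathsf T}\widehat{\boldsymbol v}. \tag{2}
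$$

Write $\boldsymbol e=\boldsymbol g-\widehat{\boldsymbol g}$. Theorem 2 of (Abdi and Fekri 2020) asserts that $\mathbb E[\boldsymbol e]=\boldsymbol 0$ and $\mathbb E\|\boldsymbol e\|_2^2\le\gamma\|\boldsymbol g\|_2^2$, where

$$
\gamma=\begin{cases}\dfrac nk-1+\dfrac{n}{4Q^2}\dfrac{\log k}{k-1}, & k\ge2,\\[2mm] n-1, & k=1.\end{cases} \tag{3}
$$

The second line of (3) cannot hold for the decoder (2) as written.

**Example (One Measurement).** Take $n=k=1$ and $g\ne0$. Then $v/\varsigma=\pm Q$ is an integer, so $\varsigma q=v$ and $\widehat v=v-\varsigma u$. Hence $\mathbb E[e^2]=g^2/(12Q^2)>0$, although $\gamma=0$.

With one measurement the rounding is already exact, and subtracting the dither only adds noise. The appropriate decoder for $k=1$ is therefore $\widehat v=\varsigma q$, and we prove the value $n-1$ for it.

Section 3 states the results, Section 4 proves them, and Section 5 compares the proof with earlier arguments.

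## 3 Variance of Quantized Compressive Sampling

The first lemma expresses the variance through the largest measurement.

**Lemma 1.** *For the scheme (1)–(2) and every $k\ge1$, we have $\mathbb E[\boldsymbol e]=\boldsymbol 0$ and*

$$
\mathbb E\|\boldsymbol e\|_2^2=\Big(\frac nk-1\Big)\|\boldsymbol g\|_2^2+\frac{n}{12Q^2}\,\mathbb E\|\boldsymbol v\|_\infty^2. \tag{4}
$$

Since (4) is an equality, any proof of (3) must in effect bound $\mathbb E\|\boldsymbol v\|_\infty^2$. The second lemma does this.

**Lemma 2.** *For every $k\ge2$,*

$$
\mathbb E\|\boldsymbol v\|_\infty^2\le\frac{2\log_2k}{k}\,\|\boldsymbol g\|_2^2. \tag{5}
$$

### Unbiased Estimator

**Theorem 3.** *For every $\boldsymbol g\in\mathbb R^n$, the scheme (1)–(2) has the following properties.*

**P1.** *For all $k\ge1$, $\mathbb E[\boldsymbol e]=\boldsymbol 0$.*

**P2.** *For $k\ge2$, $\mathbb E\|\boldsymbol e\|_2^2\le\gamma_0\|\boldsymbol g\|_2^2$, where*

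$$
\gamma_0=\frac nk-1+\frac{n\log_2k}{6Q^2k}<\gamma. \tag{6}
$$

**P3.** *For $k=1$, $\mathbb E\|\boldsymbol e\|_2^2=\big(n-1+\frac{n}{12Q^2}\big)\|\boldsymbol g\|_2^2$. If the decoder uses $\widehat v=\varsigma q$ instead, then $\mathbb E[\boldsymbol e]=\boldsymbol 0$ and $\mathbb E\|\boldsymbol e\|_2^2=(n-1)\|\boldsymbol g\|_2^2$.*

### Minimum Mean Squared Error Estimator

The guarantee for the rescaled estimator, Lemma 3 of (Abdi and Fekri 2020), follows for $k\ge2$ with either constant.

**Corollary 4.** *Let $k\ge2$, $c\ge\gamma_0$ and $\alpha=1/(1+c)$. Then $\mathbb E\|\boldsymbol g-\alpha\widehat{\boldsymbol g}\|_2^2\le(1-\alpha)\|\boldsymbol g\|_2^2$.*

## 4 Variance Analysis

**Proof of Lemma 1.** We have $\widehat{\boldsymbol v}=\boldsymbol v+\varsigma\boldsymbol\varepsilon$, where $\varepsilon_i=\phi(v_i/\varsigma+u_i)$ and $\phi(y)=\lfloor y\rceil-y$. The function $\phi$ has period $1$ and equals $-y$ on $(-1/2,1/2)$. Given $\boldsymbol r$, its argument is uniform over one full period. So, given $\boldsymbol r$, each $\varepsilon_i$ has mean $0$ and second moment $1/12$.

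The rows of $\boldsymbol H$ are orthogonal, so $\boldsymbol T\boldsymbol T^{\mathsf T}=\frac nk\boldsymbol I$. The $(j,l)$ entry of $\boldsymbol T^{\mathsf T}\boldsymbol T$ is $r_jr_l[\boldsymbol H^{\mathsf T}\boldsymbol H]_{j,l}/k$, so $\mathbb E[\boldsymbol T^{\mathsf T}\boldsymbol T]=\boldsymbol I$. Therefore $\mathbb E[\widehat{\boldsymbol g}]=\mathbb E[\boldsymbol T^{\mathsf T}\boldsymbol T]\boldsymbol g=\boldsymbol g$ and $\mathbb E\|\boldsymbol v\|_2^2=\|\boldsymbol g\|_2^2$. Finally,

$$
\mathbb E\|\boldsymbol e\|_2^2+\|\boldsymbol g\|_2^2
=\mathbb E\|\widehat{\boldsymbol g}\|_2^2
=\frac nk\,\mathbb E\|\widehat{\boldsymbol v}\|_2^2
=\frac nk\Big(\|\boldsymbol g\|_2^2+\frac k{12}\,\mathbb E[\varsigma^2]\Big),
$$

which is (4). ∎

**Proof of Lemma 2.** By scaling, assume $\|\boldsymbol g\|_2=1$. Put $x_i=\sqrt k\,v_i$ and $p=\lfloor\log_2k\rfloor\ge1$. For a fixed $i$ we have $x_i=\sum_jr_ja_j$, where $a_j=H_{i,j}g_j$ and $\sum_ja_j^2=1$.

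Expand $x_i^{2p}$ as a sum over index sequences $(j_1,\dots,j_{2p})$. A term has mean zero unless its $2p$ positions can be split into pairs with equal indices, and in that case the term is nonnegative. The terms that fit one given pairing sum to $(\sum_ja_j^2)^p=1$. There are $1\cdot3\cdots(2p-1)$ pairings, and these $p$ factors have average $p$. By AM–GM,

$$
\mathbb E\big[x_i^{2p}\big]\le1\cdot3\cdots(2p-1)\le p^p.
$$

Let $t=(\log_2k)/p$, which lies in $[1,2]$. On this interval $2^t\le2t$, because $2^t$ is convex and equality holds at both ends. By Jensen's inequality,

$$
\mathbb E\max_ix_i^2\le\Big(\sum_{i=1}^k\mathbb E\big[x_i^{2p}\big]\Big)^{1/p}\le p\,k^{1/p}=p\,2^t\le2pt=2\log_2k.\qquad∎
$$

**Proof of Theorem 3.** P1 is part of Lemma 1. For P2, substitute (5) into (4). The inequality $\gamma_0<\gamma$ holds because $6\log2>4$ and $k>k-1$.

For P3, when $k=1$ we have $\mathbb E\|\boldsymbol v\|_\infty^2=\mathbb E\|\boldsymbol v\|_2^2=\|\boldsymbol g\|_2^2$, so (4) gives the first formula. Also $v/\varsigma$ is an integer, so $\varsigma q=v$. For the decoder $\widehat v=\varsigma q$, the proof of Lemma 1 thus applies with $\varepsilon=0$ and gives the remaining claims. ∎

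**Proof of Corollary 4.** Write $\boldsymbol g-\alpha\widehat{\boldsymbol g}=(1-\alpha)\boldsymbol g+\alpha\boldsymbol e$. By P1 and P2, its mean squared norm is at most $\big((1-\alpha)^2+\alpha^2c\big)\|\boldsymbol g\|_2^2$. This equals $(1-\alpha)\|\boldsymbol g\|_2^2$, since $\alpha c=1-\alpha$. ∎

## 5 Comparisons and Discussions

**Earlier Arguments.** By (4), the bound (3) for $k\ge2$ is equivalent to $\mathbb E\max_ix_i^2\le K$ for all unit vectors $\boldsymbol g$, with $K=3k\log k/(k-1)$. We know of three earlier routes to a bound of this kind.

- *Exponential moments of the square.* Start from the Gaussian comparison $\mathbb E\exp(\lambda x_i^2)\le(1-2\lambda)^{-1/2}$, apply Jensen's inequality, and take $\lambda=(k-1)/(2k)$. This gives exactly $K$. It is presumably the original route, but the original proof is in a supplementary document that we have not seen.
- *Hyperbolic cosine.* Dümbgen et al. (2010, Lemma 3.4 of the arXiv version) obtain $2\log(2k)$. They use Hoeffding's exponential moment bound, the convexity of $\cosh\sqrt y$, an estimate for its inverse, and an optimized parameter. A further comparison is then needed to reach $K$, with the small values $k=2,3$ checked separately.
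- *Trace moments.* Theorem 4.1 of (Tropp 2015), applied to diagonal matrices, gives $1+2\lceil\log k\rceil$. It uses a moment recursion and a Stirling-type estimate of $1\cdot3\cdots(2p-1)$. This constant exceeds $K$ at $k=3$, so it too needs a separate case.

Our proof of Lemma 2 follows the outline of the third route. It uses the classical pairing count in place of the recursion, AM–GM in place of the Stirling-type estimate, and the chord inequality to absorb the rounding of $p$. What remains is one finite expansion and three elementary inequalities, with no cases. The gain is in simplicity and not in the asymptotic constant, since $2\log(2k)$ is smaller than $2\log_2k$ for $k\ge5$.

**Sharpness.** For $k=2$, the two orthogonal rows of $\boldsymbol H$ agree in some column and differ in another. Let $\boldsymbol g$ be the indicator vector of these two columns. For every $\boldsymbol r$, one of $|x_1|,|x_2|$ equals $2$ and the other equals $0$. Thus (5) is an equality, and $\gamma_0$ cannot be lowered for $k=2$.

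**Required Randomness.** For $k\ge2$, the proof only takes expectations of products of at most $2\lfloor\log_2k\rfloor$ signs. P1 and P2 therefore remain true if the signs are merely $2\lfloor\log_2k\rfloor$-wise independent. The proof uses no independence among the dither entries, so one uniform number may serve for all of them, as in (Feng et al. 2026).

**One-Bit Quantization.** Abdi and Fekri also describe a sign quantizer with $\varsigma=2\|\boldsymbol v\|_\infty$. To be unbiased under (2), its output must be scaled as $\boldsymbol q=\frac12\operatorname{sign}(\boldsymbol v/\varsigma+\boldsymbol u)$. Almost surely this rounds to the nearest half-integer, and the rounding error is again a sawtooth of period $1$ with mean $0$ and second moment $1/12$. P1 and P2 then hold with $Q=1/2$, by the same proof.
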